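\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\operatorname{Reg}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Assumption-Free Regret and Risk Bounds\\ for General Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

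\begin{document}
\maketitle

\begin{abstract}
Qian, Rakhlin and Zhivotovskiy showed that for the squared, logistic and hinge losses, knowing the set of design vectors in advance leads to regret bounds, and then to expected risk bounds, that involve neither the design nor the norm of the comparator. They asked what happens for other models and losses, and whether such risk bounds can hold with high probability for tractable methods. We show that the phenomenon requires only convexity in the parameter, and we determine its sharp form.

Consider the logarithmic loss and any model, on any label space, whose likelihood is continuous and quasi-concave in a $d$-dimensional parameter. We prove that the transductive minimax regret over $T$ rounds is at most $\log\sum_{k\le d}\binom Tk(S-1)^k$, where $\log S$ is the minimax regret of a single round. This is the exact worst-case value for binary, binomial and multinomial regression with offsets. An explicit transductive prior gives a similar bound for other losses.

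In the batch setup, we consider any convex loss that dominates an $\eta$-mixable loss with values in $[0,M]$. For every distribution, a mixture of $O(\log T)$ reweighted empirical risk minimizers has excess risk $O((M+1/\eta)(d+\log(1/\delta))/T)$ with probability $1-\delta$. It is computed by solving $\operatorname{poly}(\log T,1/\delta)$ convex programs. The result covers misspecified multinomial, Poisson and location-scale regression, and for multinomial regression we match it by a lower bound in all parameters.
\end{abstract}

\section{Introduction}

In transductive online learning, the learner is shown the unordered collection of design points $x_1,\dots,x_T$ before the game starts. The points then arrive in an arbitrary order, and each label has to be predicted before it is revealed. \citet{qrz} observed that this foresight changes what can be learned under unbounded losses. Their main example is logistic regression with comparators ranging over all of $\R^d$. In the usual online model every algorithm has linear regret, whereas the transductive regret is at most $6d\log(eT)$ for every design. Following them, we call a bound \emph{assumption-free} if it involves neither the design nor the norm of the comparator.

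Their arguments treat three losses separately and depend on the form of each. They leave open whether anything similar holds for other generalized linear models, losses and classes, and which priors could be used there. They also ask whether the resulting risk bounds can be obtained with high probability, and by optimization. This paper addresses these questions for convex losses in general.

Consider first the logarithmic loss. Let $p_\theta(y\mid x)$ be densities with respect to a $\sigma$-finite measure $\nu$ on a label space $\cY$, indexed by a convex set $\Theta\subseteq\R^d$. A learner that outputs densities $\widehat p_t$ has regret
\[
\sum_{t=1}^T-\log\widehat p_t(y_t)-\inf_{\theta\in\Theta}\sum_{t=1}^T-\log p_\theta(y_t\mid x_t).
\]
Suppose only that $\theta\mapsto p_\theta(y\mid x)$ is continuous and \emph{quasi-concave}, meaning that its superlevel sets are convex. This includes generalized linear models with a continuous monotone link, as well as log-linear models of structured labels. The minimax regret of a single round is $\log S(x)$, where $S(x)=\int\sup_\theta p_\theta(y\mid x)\,d\nu(y)$. With $K$ labels, $S(x)\le K$. We show that if $S(x)\le S$ for all $x$, then the minimax transductive regret satisfies
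\begin{equation}\label{eq:intro-regret}
\Reg_T^{\rm trd}\le\log\sum_{k=0}^d\binom Tk(S-1)^k .
\end{equation}
For a broad family of generalized linear models, \eqref{eq:intro-regret} is an equality in the worst case over designs.

\begin{framed}
For quasi-concave likelihoods, the only obstruction to an assumption-free regret bound is already visible in one round. If one round has bounded regret, then $T$ rounds have regret at most $d\log T+O(d)$, whatever the link function, the label space or the design.
\end{framed}

Our second main result concerns the batch setup, where we observe $T$ independent copies of $Z=(X,Y)$. Let $\ell_\theta(z)\ge0$ be any loss that is convex in $\theta\in\R^d$, and fix $\eta,M>0$. Using only convex minimization, we construct a distribution $\widehat\rho$ on $O(\log T)$ parameter vectors such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:intro-risk}
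\E_Z\Big[-\frac1\eta\log\E_{\theta\sim\widehat\rho}\,e^{-\eta\min\{\ell_\theta(Z),M\}}\Big]
\le\inf_{\theta\in\R^d}\E\,\ell_\theta(Z)+C\Big(M+\frac1\eta\Big)\frac{d+\log(1/\delta)}T .
\end{equation}
For a mixable loss, the left-hand side bounds the risk of an actual predictor. No assumption is made on the distribution of $Z$. The loss need not be Lipschitz, smooth or bounded, and it need not be a function of $\langle x,\theta\rangle$. For example, put $\eps=(d+\log(1/\delta))/T$. Then \eqref{eq:intro-risk} gives excess risk $O(\eps\log(K/\eps))$ for every log-concave model with $K$ labels, and $O(\eps\log((\mu+2)/\eps))$ for Poisson regression with $\E Y\le\mu$. In both cases the model may be arbitrarily misspecified.

\subsection{Main contributions and structure of the paper}

\begin{itemize}
\item In Section~\ref{sec:log}, we prove \eqref{eq:intro-regret}, which is a Sauer--Shelah lemma for likelihoods (Theorem~\ref{thm:sauer}). We then compute the exact worst-case regret of generalized linear models with offsets (Proposition~\ref{prop:exact}).
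\item In Section~\ref{sec:prior}, we define a transductive prior by imposing at most $d$ random constraints on the parameter. It applies to every bounded quasi-convex loss with finitely many labels and uses no covers (Theorem~\ref{thm:prior}).
\item In Section~\ref{sec:batch}, we prove \eqref{eq:intro-risk} (Theorem~\ref{thm:batch}). We apply it to conditional density estimation with possibly unbounded responses, and show that the rate $\eps\log(K/\eps)$ is optimal (Proposition~\ref{prop:lower}).
\item In Section~\ref{sec:comp}, we discuss computation. The batch algorithm solves polynomially many convex programs. We make no efficiency claim for the sequential algorithms.
\end{itemize}
Section~\ref{sec:future} lists some open questions, and Appendix~\ref{app:gen} proves an auxiliary generalization bound.

\subsection{Review of related literature}

For logistic regression in the usual online model, the regret must depend on the norm of the comparator \citep{foster}. Recent efficient algorithms retain this dependence \citep{digennaro}. In the transductive model, \citet{cpz} sharpened the bound of \citet{qrz} to \eqref{eq:intro-regret} with $S=2$, using hyperplane arrangements. Theirs is the result closest to Theorem~\ref{thm:sauer}. For binary models with general monotone links, the bound $2d\log T$ and precise asymptotics under random designs are known; see \citet{drmota} and the references therein. These works concern binary labels and a single linear score.

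In the batch setup, \citet{fw} obtained the assumption-free rate $d/T$ in expectation for the squared loss. \citet{mvz} gave a high-probability bound with an additional factor $\log(T/d)$, for an estimator that is not computationally efficient. For logistic regression, the bounds of \citet{mg} and \citet{hzc} depend on the norm of the comparator. The assumption-free bound of \citet{qrz} holds in expectation, and their polynomial-time version requires a well-specified model and a regular design. \citet{qx} prove leave-one-out bounds for general losses, with a multiplicative factor in front of the comparator's loss. \citet{pz} obtain the rate $(d+\log(1/\delta))/T$ for a class of bounded exp-concave losses, and note that no comparable analysis was available for improper learners based on truncation.

Several of our tools have known origins. Lemma~\ref{lem:count} is a case of the counting bound behind the optimal colorful fractional Helly theorem of \citet{bgt}. We include a short proof in the spirit of \citet{ak}; our contribution there is the connection with regret. Describing the solution of a convex program by $d$ constraints is the basis of scenario optimization and stable sample compression \citep{cg,bhmz}. Exponentially distributed weights go back to \citet{rubin} and \citet{nr}. Finally, the gain from mixing two predictors is used to cancel a variance term by \citet{audibert}, \citet{lrs} and \citet{hzc}. Those methods optimize or integrate over truncated or shifted losses, which destroys convexity in the parameter. Our algorithm minimizes only the original convex loss.

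\paragraph{Notation.}
We write $[T]=\{1,\dots,T\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\delta_\theta$ is the point mass at $\theta$. For a measure $P$ and a function $f$, we write $Pf=\int f\,dP$. The symbols $C,C_1,c_0$ denote positive absolute constants. All spaces are standard Borel, all given functions are jointly measurable, and measures are completed when needed. We set
\[
\Phi_d(T,s)=\sum_{k=0}^d\binom Tk s^k\le\big(e\max\{1,sT/d\}\big)^d ,
\]
where the inequality follows from $\binom Tks^k\le(sT/d)^kd^k/k!$.

\section{Logarithmic Loss beyond Logistic Regression}\label{sec:log}

The \emph{Shtarkov sum} of a design is
\[
S(x_1,\dots,x_T)=\int_{\cY^T}\sup_{\theta\in\Theta}\prod_{t=1}^Tp_\theta(y_t\mid x_t)\,d\nu^{T}(y).
\]
When the order of the points is known, its logarithm is the minimax regret \citep{shtarkov}. The same is true when only the set is known. Indeed, index the labels by the design points, and normalize the integrand to a joint density of all labels. Predict each label by its conditional density given those already revealed. By the chain rule, the regret equals $\log S(x_1,\dots,x_T)$ in every order.

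Our benchmark is the following result.

\begin{theorem}[{\citealp[Lemma 2.2]{cpz}}]
For binary logistic regression with $\Theta=\R^d$ and $T\ge d$, every design satisfies $S(x_1,\dots,x_T)\le\sum_{k=0}^d\binom Tk$.
\end{theorem}

The main result of this section is next. We allow densities to integrate to less than one, which is useful for truncation.

\begin{theorem}\label{thm:sauer}
Let $\Theta\subseteq\R^d$ be convex. Assume that $\int p_\theta(y\mid x)\,d\nu(y)\le1$ and that $\theta\mapsto p_\theta(y\mid x)$ is continuous and quasi-concave for all $x,y$. If $S(x_t)\le1+s_t$ with $s_t\ge0$ for every $t\in[T]$, then
\[
S(x_1,\dots,x_T)\le\sum_{J\subseteq[T],\ |J|\le d}\ \prod_{j\in J}s_j .
\]
In particular, if all $s_t$ equal $s$, the minimax transductive regret is at most $\log\Phi_d(T,s)$.
\end{theorem}

We make three comments. First, for probability densities we have $S(x_1,\dots,x_T)\ge\max_tS(x_t)$, as one sees by moving all but one of the integrals inside the supremum. So the regret is finite exactly when the regret of each single round is finite. Second, the label space enters only through $S(x_t)$, and it may be infinite. Third, some shape condition is necessary. The one-parameter model $p_\theta(1\mid x)=(1+\sin(\theta x))/2$ has Shtarkov sum $2^T$ on rationally independent points.

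The proof views each likelihood as a weighted family of convex superlevel sets, which covers every parameter with total weight at most one. We then count intersections of these sets. The first lemma is standard.

\begin{lemma}\label{lem:basis}
Let $C_1,\dots,C_T$ be closed convex subsets of a closed convex set $\Theta\subseteq\R^d$, and assume that they have a common point. For $J\subseteq[T]$, let $\theta_J$ be the point of smallest norm in $\Theta\cap\bigcap_{j\in J}C_j$. Then $\theta_J=\theta_{[T]}$ for some $J$ with $|J|\le d$.
\end{lemma}

\begin{proof}
The convex sets $C_1,\dots,C_T$ and $C_0=\{\theta\in\Theta:\|\theta\|<\|\theta_{[T]}\|\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ sets, which must include $C_0$. Let $J$ index its other members. Then $\|\theta_J\|=\|\theta_{[T]}\|$, and the point of smallest norm is unique.
\end{proof}

\begin{lemma}[\citealp{bgt}]\label{lem:count}
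Let $r\ge1$ and $m_1,\dots,m_T\ge0$ be integers. For each $t$, let $\cC_t$ be a list of at most $r+m_t$ compact convex sets in $\R^d$, with repetitions allowed, such that no point lies in more than $r$ of them. Then the number of tuples in $\cC_1\times\dots\times\cC_T$ with nonempty intersection is at most
\[
\sum_{|J|\le d}r^{T-|J|}\prod_{j\in J}m_j .
\]
\end{lemma}

\begin{proof}
Write $\cC_t=(C_{t,b})_{b=1}^{|\cC_t|}$. For an intersecting tuple with indices $a=(a_1,\dots,a_T)$, let $\theta_a$ be its common point of smallest norm, and let $J_a$ be given by Lemma~\ref{lem:basis}. Define a polynomial on $\R^T$ by
\[
F_a(z)=\prod_{t\in J_a}\ \prod_{b\ne a_t}(z_t-b)\ \cdot\prod_{t\notin J_a}\ \prod_{b\ne a_t:\ \theta_a\in C_{t,b}}(z_t-b).
\]
Clearly $F_a(a)\ne0$. Suppose that $a'$ is an intersecting tuple with $\|\theta_{a'}\|\le\|\theta_a\|$ and $F_a(a')\ne0$. The first product forces $a'$ to agree with $a$ on $J_a$. Thus $\theta_{a'}\in\bigcap_{t\in J_a}C_{t,a_t}$, and therefore $\theta_{a'}=\theta_a$. The second product now forces $a'=a$.

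It follows that the matrix $(F_a(a'))$ is triangular with nonzero diagonal when the tuples are ordered by $\|\theta_a\|$. Hence the polynomials $F_a$ are linearly independent. In each of their monomials, the exponent of $z_t$ is less than $r+m_t$, and at most $d$ exponents are $r$ or larger. The stated bound is the number of such monomials.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sauer}]
By continuity and monotone convergence, it suffices to bound the Shtarkov sum $S_0$ of a finite set $\Theta_0\subseteq\Theta$. For $y\in\cY$ and $u>0$, put
\[
A_t(y,u)=\{\theta\in\Theta_0:p_\theta(y\mid x_t)\ge u\}.
\]
For nonempty $A\subseteq\Theta_0$, let $\pi_t(A)$ be the measure of $\{(y,u):A_t(y,u)=A\}$ under $d\nu(y)\,du$. If $\theta\in\conv A_t(y,u)$, then $p_\theta(y\mid x_t)\ge u$ by quasi-concavity. Consequently,
\begin{equation}\label{eq:fractional}
\sum_A\pi_t(A)\le1+s_t,\qquad\text{and}\qquad\sum_{A:\ \theta\in\conv A}\pi_t(A)\le1\quad\text{for all }\theta\in\R^d .
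\end{equation}

Fix the labels and $\theta\in\Theta_0$. The product $\prod_tp_\theta(y_t\mid x_t)$ is the volume of the set of $u\in(0,\infty)^T$ for which $\theta\in\bigcap_tA_t(y_t,u_t)$. It is therefore at most the volume of the set of $u$ for which this intersection is nonempty. Maximizing over $\theta$ and integrating over the labels gives
\[
S_0\le\sum_{A_1\cap\dots\cap A_T\ne\emptyset}\ \prod_{t=1}^T\pi_t(A_t).
\]

Let $\cC_t$ consist of $\lfloor r\pi_t(A)\rfloor$ copies of $\conv A$ for each nonempty $A$. By \eqref{eq:fractional}, Lemma~\ref{lem:count} applies with $m_t=\lfloor rs_t\rfloor$. It yields
\[
\sum_{A_1\cap\dots\cap A_T\ne\emptyset}\ \prod_{t=1}^T\lfloor r\pi_t(A_t)\rfloor\le r^T\sum_{|J|\le d}\prod_{j\in J}s_j .
\]
Divide by $r^T$ and let $r\to\infty$.
\end{proof}

\paragraph{Unbounded responses.}
For Poisson regression $S(x)$ can be infinite, so a regret bound has to depend on the responses. Apply Theorem~\ref{thm:sauer} to $p_\theta(y\mid x)\mathbf 1\{y\le m\}$. Since $\sup_\theta p_\theta(y\mid x)\le(2\pi y)^{-1/2}$ for $y\ge1$, we may take $s=\sqrt m$. Now mix the resulting joint densities over $m\ge1$ with weights $1/(m(m+1))$. For $T\ge d$ and any continuous monotone link, this gives regret at most
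\[
d\log\frac{eT}d+\frac d2\log m+2\log(m+1),\qquad m=\max\{1,y_1,\dots,y_T\}.
\]

\subsection{Exact minimax regret of generalized linear models}

Let $(p_\tau)_{\tau\in\R}$ be distributions on a finite set $\cY$ such that each $\tau\mapsto p_\tau(y)$ is continuous and quasi-concave. The corresponding model \emph{with offsets} has design points $x=(a,b)\in\R^d\times\R$ and likelihood $p_\theta(y\mid x)=p_{\langle a,\theta\rangle+b}(y)$.

\begin{proposition}\label{prop:exact}
Assume that there are distinct labels $y_+,y_-$ with $p_\tau(y_\pm)\to1$ as $\tau\to\pm\infty$. Let $S=\sum_y\sup_\tau p_\tau(y)$. Then the supremum over designs of the minimax transductive regret equals $\log\Phi_d(T,S-1)$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{thm:sauer}. For the lower bound, take $T$ hyperplanes $\{\theta:\langle a_t,\theta\rangle+b_t=0\}$ in general position, and use the design $(Ra_t,Rb_t)$ with $R\to\infty$.

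Consider a face of the arrangement that lies on exactly the hyperplanes indexed by $J$, where $|J|=k\le d$. Assign arbitrary labels from $\cY\setminus\{y_+,y_-\}$ to the indices in $J$. Assign $y_+$ or $y_-$ to every other index, according to the side on which the face lies. All label sequences obtained in this way are distinct.

Moving a point of the face by $O(1/R)$, we can give any prescribed values to the scores indexed by $J$, while the other scores tend to $\pm\infty$. So the maximal likelihood of the sequence tends to $\prod_{j\in J}\sup_\tau p_\tau(y_j)$. Summing over the labels on $J$ gives $(S-2)^k$. There are $\sum_{i\le d-k}\binom{T-k}i$ faces for each $J$. The lower limit of the Shtarkov sum is therefore at least
\[
\sum_{k+i\le d}\binom Tk\binom{T-k}i(S-2)^k=\sum_{n=0}^d\binom Tn\sum_{k=0}^n\binom nk(S-2)^k=\Phi_d(T,S-1).\qedhere
\]
\end{proof}

The proposition applies to binary and binomial regression with any continuous increasing link onto $(0,1)$. Taking $p_\tau(y)\propto\exp(\beta(y\tau-y^2/2))$ on $\{0,\dots,K-1\}$ and letting $\beta\to\infty$ shows that the multinomial logit model with offsets has worst-case regret exactly $\log\Phi_d(T,K-1)$. An offset can be absorbed into one coordinate of $\theta$. Without offsets, the value thus lies between the expressions for $d-1$ and $d$.

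\section{A Transductive Prior for General Losses}\label{sec:prior}

The same use of level sets produces a prior for exponential weights. Let $\Theta\subseteq\R^d$ be closed and convex, and let $|\cY|=K$. Let $c_\theta(x,y)\in[0,M]$ be a loss whose sublevel sets in $\theta$ are closed and convex. The main example is $c_\theta=\min\{\ell_\theta,M\}$ for an unbounded convex loss $\ell_\theta$. For $\eta>0$ and a distribution $\rho$ over parameters, the \emph{mix-loss} is
\begin{equation}\label{eq:mix}
\mix_\rho(z)=-\frac1\eta\log\E_{\theta\sim\rho}\exp(-\eta c_\theta(z)),\qquad z=(x,y).
\end{equation}

\begin{definition}[Random-constraint prior]
Draw $k\in\{0,\dots,d\}$ with probability proportional to $\binom Tk(\eta MK)^k$, and a uniformly random set $J\subseteq[T]$ of size $k$. For each $j\in J$, independently draw a uniform label $y_j'\in\cY$ and a uniform level $v_j\in[0,M]$. The prior $\mu$ is the law of the point of smallest norm in
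\[
\{\theta\in\Theta:\ c_\theta(x_j,y_j')\le v_j\ \text{for all }j\in J\}.
\]
If this set is empty, we output a fixed point of $\Theta$.
\end{definition}

The prior depends on the design only as an unordered collection.

\begin{theorem}\label{thm:prior}
Let $\rho_t(d\theta)\propto\exp(-\eta\sum_{i<t}c_\theta(x_i,y_i))\,\mu(d\theta)$. For every order of the design points and every sequence of labels,
\[
\sum_{t=1}^T\mix_{\rho_t}(x_t,y_t)\le\inf_{\theta\in\Theta}\sum_{t=1}^Tc_\theta(x_t,y_t)+\frac1\eta\log\Phi_d(T,\eta MK).
\]
\end{theorem}

\begin{proof}
Write $c_t(\theta)=c_\theta(x_t,y_t)$ and $L=\sum_tc_t$. The mix-losses telescope to $-\eta^{-1}\log\E_{\theta\sim\mu}e^{-\eta L(\theta)}$. For any $\theta^\star\in\Theta$,
\[
e^{-\eta L(\theta^\star)}=\int\mathbf 1\{v_t\ge c_t(\theta^\star)\text{ for all }t\}\,\eta^Te^{-\eta\sum_tv_t}\,dv .
\]
For each $v$ in this region, the constraints $c_t(\theta)\le v_t$ have a common solution. By Lemma~\ref{lem:basis}, there is a set $J$ of at most $d$ constraints whose solution of smallest norm, denoted by $\theta(v_J)$, satisfies all $T$ of them. We may assume that $v_j\le M$ for $j\in J$, since the other constraints are vacuous.

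Sum over $J$ and integrate out the levels outside $J$. With the integrals below restricted to feasible $v_J$, we get
\[
e^{-\eta L(\theta^\star)}\le\sum_{|J|\le d}\eta^{|J|}\int_{[0,M]^J}\exp\Big(-\eta\sum_{j\in J}v_j-\eta\sum_{t\notin J}c_t(\theta(v_J))\Big)dv_J
\le\sum_{|J|\le d}\eta^{|J|}\int_{[0,M]^J}e^{-\eta L(\theta(v_J))}\,dv_J .
\]
Under the prior, each triple $(J,y_J',v_J)$ has density $\eta^{|J|}/\Phi_d(T,\eta MK)$. Keeping only the triples with $y'_J=y_J$ shows that the last sum is at most $\Phi_d(T,\eta MK)\,\E_{\theta\sim\mu}e^{-\eta L(\theta)}$.
\end{proof}

For an $\eta$-mixable loss, this is a regret bound of order $(d/\eta)\log T$. For other losses, convexity of the exponential gives
\begin{equation}\label{eq:firstorder}
\E_{\theta\sim\rho}\,c_\theta(z)\le\frac{\eta M}{1-e^{-\eta M}}\,\mix_\rho(z)\le(1+\eta M)\mix_\rho(z),
\end{equation}
and hence a first-order bound. With $M=K=2$, we obtain a hinge loss bound of the same order as that of \citet{qrz}, now against the smaller clipped loss of the comparator.

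\section{High-Probability Excess Risk Bounds}\label{sec:batch}

Converting the preceding regret bounds to the batch setup gives guarantees only in expectation, with a factor $\log T$ and without a tractable algorithm. We now give a direct construction.

Let $Z_1,\dots,Z_T$ be independent with common law $P$. Assume that $\theta\mapsto\ell_\theta(z)\in[0,\infty]$ is convex and lower semicontinuous on $\R^d$. Infinite values can encode constraints. Put $c_\theta=\min\{\ell_\theta,M\}$, and define $\mix_\rho$ by \eqref{eq:mix}. Replacing $(\ell,M)$ by $(\eta\ell,\eta M)$ reduces everything to $\eta=1$, so we describe the algorithm in that case.

A \emph{random reweighting} of a block of $n$ observations assigns to them the weights $W_i=\xi_iw_i$, normalized to sum to one. Here the $\xi_i$ are Bernoulli$(1/2)$, the $w_i$ are standard exponential, and all are independent. If every $W_i$ vanishes, we use the zero measure. We adopt the convention $0\cdot\infty=0$.

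\begin{algorithm}[ht]
\caption{Repeated mixing of reweighted minimizers ($\eta=1$)}\label{alg:main}
\begin{algorithmic}[1]
\State Set $B=M+2$, $\lambda=1/(24B)$, and let $\rho$ be the point mass at the origin.
\State Set $n_j=\lfloor2^{-j}T/3\rfloor$, and let $j_0$ be the number of $j\ge1$ with $n_j\ge1$.
\For{$j=j_0,j_0-1,\dots,1$}
\State Set $n=n_j$, $\zeta=\delta/(32j^2)$ and $N=\lceil\zeta^{-13}\rceil$.
\State Take three fresh blocks $A_1,A_2,V$ of $n$ observations each.
\State For $a\in\{1,2\}$, draw independent random reweightings $P_{a,1},\dots,P_{a,N}$ of $A_a$.
\State Find $\widetilde\theta_{a,r}$ minimizing $P_{a,r}\ell_\theta$ up to $1/n$. Set $\gamma_a=1/\big(n+n\max_r\|\widetilde\theta_{a,r}\|^2\big)$.
\State Compute the $2N$ candidates $\theta_{a,r}=\argmin_\theta\{P_{a,r}\ell_\theta+\gamma_{3-a}\|\theta\|^2\}$.
\State With $u_\theta=c_\theta-\mix_\rho$, pick the candidate $\widehat\theta$ minimizing the mean of $u_\theta-4\lambda u_\theta^2$ on $V$.
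\State Replace $\rho$ by $\frac14\rho+\frac34\delta_{\widehat\theta}$.
\EndFor
\State Return $\widehat\rho=\rho$.
\end{algorithmic}
\end{algorithm}

The regularization serves only to make the minimizers exist and be unique. Its level for each block is computed from the other block, which preserves independence. A program with no finite value may return any point.

\begin{theorem}\label{thm:batch}
For every distribution $P$, all $\eta,M>0$ and $\delta\in(0,1)$, the output of Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
P\mix_{\widehat\rho}\le\inf_{\theta\in\R^d}P\ell_\theta+C\Big(M+\frac1\eta\Big)\frac{d+\log(1/\delta)}T .
\]
\end{theorem}

Convex losses need not satisfy a Bernstein condition, so the variance of a loss difference cannot be controlled by the excess risk. The algorithm gets around this by comparing everything with the current mixture $\rho$. The difference between a candidate and $\rho$ has a variance term, which is paid for by the gain from mixing the two. The difference between the comparator and $\rho$ is a single function, possibly heavy-tailed, and at least one of the $N$ reweightings does not overestimate its mean by much. Each stage then divides the excess risk by four, while the block size only doubles.

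We give the applications first and prove the theorem in Section~\ref{sec:proof}.

\subsection{Applications}

Throughout this subsection, $\eps=(d+\log(1/\delta))/T$.

\paragraph{Conditional density estimation.}
Assume that $\theta\mapsto p_\theta(y\mid x)$ is log-concave and upper semicontinuous on $\R^d$, with $\int p_\theta\,d\nu\le1$. We may thus set $p_\theta=0$ outside a closed convex parameter set.

\begin{corollary}\label{cor:density}
Fix a positive conditional density $q$ and $b\ge0$, and assume that $\eps\le1/2$. There is an estimator $\widehat p$, computed by Algorithm~\ref{alg:main}, with the following property. For every $P$, with probability at least $1-\delta$, all $\theta$ for which the last term is finite satisfy
\[
P\log\frac{p_\theta}{\widehat p}\le C\eps\Big(b+\log\frac1\eps\Big)+P\Big(\log\frac{p_\theta}q-b\Big)_+ .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:batch} with $\ell_\theta=(b+\log(q/p_\theta))_+$, $\eta=1$ and $M=b+\log(1/\eps)$. Set
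\[
\widehat p=\frac{\E_{\theta\sim\widehat\rho}\,p_\theta+\eps q}{1+\eps}.
\]
If its integral is less than one, normalizing it only improves the bound. Since $e^{-c_\theta}\le e^{-b}(p_\theta+\eps q)/q$, we have $\log(q/\widehat p)\le\mix_{\widehat\rho}-b+\eps$. Also, $\log(p_\theta/q)=b-\ell_\theta+(\log(p_\theta/q)-b)_+$. Add these two relations and integrate.
\end{proof}

The following instances hold for every design distribution and under arbitrary misspecification.
\begin{itemize}
\item \emph{Finitely many labels.} With $q=1/K$ and $b=\log K$, the excess risk is $O(\eps\log(K/\eps))$. This covers multinomial logit, probit and ordinal logit models, as well as conditional random fields, where $K$ is exponentially large.
\item \emph{Counts.} Suppose that $\E Y\le\mu$. Take $q(y)=1/((y+1)(y+2))$ and $b=2\log((\mu+2)/\eps)$. Since $(\log a)_+\le a$, the last term is at most $2\eps$. Poisson and negative binomial regression with the logarithmic link therefore have excess risk $O(\eps\log((\mu+2)/\eps))$.
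\item \emph{Real responses.} Suppose that $\E|Y|\le\mu$, and let $q$ be the Cauchy density. The same calculation gives excess risk $O(\eps\log(H(\mu+2)/\eps))$ against all comparators with density at most $H$, where $H\ge1$. This includes location-scale regression $p_{(\beta,\tau)}(y\mid x)=\tau f(\tau y-\langle x,\beta\rangle)$ with any log-concave noise density $f$.
\end{itemize}

\paragraph{Squared and hinge losses.}
Suppose that $|Y|\le m$. Clipping a linear prediction to $[-m,m]$ gives squared loss at most $\min\{\ell_\theta,4m^2\}$, and this loss is mixable with $\eta=1/(2m^2)$ \citep{vovk}. Theorem~\ref{thm:batch} then gives excess risk $O(m^2\eps)$. For the hinge loss, average the scores clipped to $[-1,1]$ under $\widehat\rho$. By \eqref{eq:firstorder} with $M=2$, the risk is at most $(1+2\eta)\inf_\theta P\ell_\theta+O(\eps/\eta)$ for any chosen $\eta\le1$.

\subsection{Analysis of the algorithm}\label{sec:proof}

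We use three lemmas. The first transfers a bounded function from the weighted sample to the population. Its proof is in Appendix~\ref{app:gen}.

\begin{lemma}\label{lem:gen}
Assume that $\inf_\theta P\ell_\theta<\infty$, and fix $\gamma>0$. Let $P^w$ be the empirical measure of $n$ independent observations with normalized standard exponential weights, and let $\widehat\theta=\argmin_\theta\{P^w\ell_\theta+\gamma\|\theta\|^2\}$. Fix a function $u_\theta(z)\in[-M,M]$ and $0<\lambda\le1/(4M)$. For every $t>0$, with probability at least $1-e^{-t}$,
\[
P\big(u_{\widehat\theta}-2\lambda u_{\widehat\theta}^2\big)\le P^wu_{\widehat\theta}+\frac{26d+2t}{\lambda n}.
\]
\end{lemma}

The second lemma handles the comparator. Its error term is of order $1/n$, and it assumes nothing about the variance.

\begin{lemma}\label{lem:luck}
Let $v_1,\dots,v_n$ be independent copies of a variable $v\ge-2B$ with mean zero. Let $\zeta\le1/4$, $t=\log(1/\zeta)$ and $n\ge24t$, and put $s=24Bt/n$. Draw $N\ge\zeta^{-13}$ independent weight vectors $W=(\xi_iw_i)_{i\le n}$. With probability at least $1-4\zeta$, at least one of them satisfies $\sum_iW_i(v_i-s)<0$.
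\end{lemma}

\begin{proof}
For $0<\alpha\le1/(12B)$, put $h=\alpha(v-s)$ and $\bar h=\min\{h,1/2\}$. Since $s\le B$, we have $\bar h\in[-1/4,1/2]$. The function $\alpha\mapsto\E\bar h^2$ is continuous and tends to zero with $\alpha$. We can therefore choose $\alpha$ so that $\E\bar h^2\le5t/(2n)$, and either equality holds or $\alpha=1/(12B)$.

Consider one weight vector, and let $G$ be the event $\sum_iW_ih_i<0$. Define a new law $\bQ$ by
\[
\frac{d\bQ}{d\bP}=\prod_{i=1}^n\big(1-2\bar h_i(2\xi_i-1)\big).
\]
It leaves the law of the $v_i$ and $w_i$ unchanged, and gives $\xi_i=1$ conditional probability $1/2-\bar h_i$. We have
\[
\E\Big(\frac{d\bQ}{d\bP}\Big)^2=(1+4\E\bar h^2)^n\le\zeta^{-10}.
\]
Under $\bQ$, the event $\xi_i=1$ occurs only when $h_i=\bar h_i$. Hence
\[
\E_\bQ e^{W_ih_i}=1+\E\Big[\Big(\frac12-\bar h\Big)\frac{\bar h}{1-\bar h}\Big]
=1+\frac12\E\Big[\bar h-\frac{\bar h^2}{1-\bar h}\Big]
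\le1-\frac{\alpha s}2-\frac25\E\bar h^2\le1-\frac tn,
\]
where the last step holds in both cases of the choice of $\alpha$. It follows that $\bQ(G^c)\le\zeta$.

Write $\mathbf v=(v_1,\dots,v_n)$. By Markov's inequality, outside an event of probability $3\zeta$ we have both $\bQ(G\mid\mathbf v)\ge1/2$ and $\E[(d\bQ/d\bP)^2\mid\mathbf v]\le\zeta^{-11}$. The Cauchy--Schwarz inequality then gives $\bP(G\mid\mathbf v)\ge\zeta^{11}/4\ge\zeta^{12}$. For such $\mathbf v$, all $N$ draws fail with probability at most $e^{-1/\zeta}\le\zeta$.
\end{proof}

The third lemma quantifies the gain from mixing.

\begin{lemma}\label{lem:gain}
If $|u|\le M$ and $\lambda=1/(24(M+2))$, then $-\log\big(\frac14+\frac34e^{-u}\big)\le\frac34(u-6\lambda u^2)$.
\end{lemma}

\begin{proof}
The left-hand side equals $\frac34u-G(u)$, where $G(u)=\log(\frac14e^{3u/4}+\frac34e^{-u/4})$. We have $G(0)=G'(0)=0$, $G''(0)=3/16$ and $|G'''|\le G''$. Thus $G''(u)\ge\frac3{16}e^{-|u|}$, and
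\[
G(u)\ge\frac3{16}\big(e^{-|u|}+|u|-1\big)\ge\frac3{16}\cdot\frac{u^2}{2+|u|}\ge\frac34\cdot6\lambda u^2 .
\]
The middle step uses $e^{-a}\ge(2-a)/(2+a)$ for $a\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Take $\eta=1$, and fix $\theta^\star$ with $P\ell_{\theta^\star}\le\inf_\theta P\ell_\theta+1/T$. Mix-losses lie in $[0,M]$, so we may assume that $P\ell_{\theta^\star}\le M$ and $T\ge6$. Define
\[
\Delta(\rho)=P\mix_\rho-P\ell_{\theta^\star}\in[-M,M].
\]
Condition on the past, and consider a stage that replaces $\rho$ by $\rho'$. Let $t=\log(1/\zeta)$. We claim that, with probability at least $1-16\zeta$,
\begin{equation}\label{eq:contraction}
\Delta(\rho')\le\frac14\Delta(\rho)+C_1B\,\frac{d+t}n .
\end{equation}
This is trivial if $n<120t$, so assume the opposite. We will use $N\zeta^{15}\le\zeta$.

\emph{Step 1: all candidates generalize.} By Hoeffding's inequality, a reweighting retains fewer than $n/4$ observations with probability at most $e^{-n/8}\le\zeta^{15}$. The level $\gamma_{3-a}$ is independent of the block $A_a$ and its weights. Condition on this level and on the Bernoulli variables, and apply Lemma~\ref{lem:gen} to the retained observations, with $15t$ in place of $t$. Outside an event of probability $4\zeta$, all $a,r$ satisfy
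\begin{equation}\label{eq:step1}
P\big(u_{\theta_{a,r}}-2\lambda u_{\theta_{a,r}}^2\big)\le P_{a,r}u_{\theta_{a,r}}+\frac{120(d+t)}{\lambda n}.
\end{equation}

\emph{Step 2: one candidate is good.} Let $f=\ell_{\theta^\star}-\mix_\rho$. Then $Pf=-\Delta(\rho)$ and $f-Pf\ge-2B$. By Lemma~\ref{lem:luck}, outside an event of probability $8\zeta$, each of the two blocks has a nonzero reweighting with $P_{a,r}f\le-\Delta(\rho)+24Bt/n$.

Choose $a$ with $\gamma_{3-a}\le\gamma_a$, take such an $r$, and write $\theta^\circ=\theta_{a,r}$. Comparing the regularized objective at $\theta^\circ$ and at $\widetilde\theta_{a,r}$ gives $P_{a,r}\ell_{\theta^\circ}\le P_{a,r}\ell_{\theta^\star}+2/n$. Since $c_\theta\le\ell_\theta$, we obtain
\begin{equation}\label{eq:step2}
P_{a,r}u_{\theta^\circ}\le-\Delta(\rho)+\frac{24Bt+2}n .
\end{equation}

\emph{Step 3: validation.} Let $\psi_\theta=u_\theta-4\lambda u_\theta^2$, and let $P_V$ be the empirical measure of $V$. We have $\psi_\theta^2\le2u_\theta^2$ and $\lambda|\psi_\theta|\le1$. The candidates are independent of $V$. Apply Chernoff's method with $e^x\le1+x+x^2$ for $|x|\le1$. Outside an event of probability $4\zeta$, every candidate satisfies
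\[
|P_V\psi_\theta-P\psi_\theta|\le2\lambda Pu_\theta^2+\frac{15t}{\lambda n}.
\]
Together with $P_V\psi_{\widehat\theta}\le P_V\psi_{\theta^\circ}$, this gives
\begin{equation}\label{eq:step3}
P\big(u_{\widehat\theta}-6\lambda u_{\widehat\theta}^2\big)\le P\big(u_{\theta^\circ}-2\lambda u_{\theta^\circ}^2\big)+\frac{30t}{\lambda n}.
\end{equation}

\emph{Step 4: mixing.} By the definition of $\rho'$ and Lemma~\ref{lem:gain},
\[
\mix_{\rho'}-\mix_\rho=-\log\Big(\frac14+\frac34e^{-u_{\widehat\theta}}\Big)\le\frac34\big(u_{\widehat\theta}-6\lambda u_{\widehat\theta}^2\big).
\]
Integrating and applying \eqref{eq:step3}, \eqref{eq:step1} and \eqref{eq:step2}, in this order, proves \eqref{eq:contraction}.

The failure probabilities of all stages sum to at most $\sum_j\delta/(2j^2)<\delta$. We have $n_j\ge2^{-j}T/6$ for $j\le j_0$, and $2^{-j_0}\le6/T$. Iterating \eqref{eq:contraction} therefore yields
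\[
\Delta(\widehat\rho)\le4^{-j_0}M+\frac{6C_1B}T\sum_{j\ge1}4^{1-j}\,2^j\Big(d+\log\frac{32j^2}\delta\Big)\le CB\,\frac{d+\log(1/\delta)}T .\qedhere
\]
\end{proof}

\subsection{A matching lower bound}

In the multinomial logit model, a design point consists of vectors $x^{(0)},\dots,x^{(K-1)}\in\R^d$, and $p_\theta(y\mid x)\propto\exp\langle x^{(y)},\theta\rangle$. The next result shows that the logarithm in Corollary~\ref{cor:density} has to multiply both $d$ and $\log(1/\delta)$. The construction hides labels in unobserved mass, as in the lower bounds for discrete distributions of \citet{mourtada}.

\begin{proposition}\label{prop:lower}
Let $d\ge3$, $K\ge2$, $\delta\le1/16$ and $\eps=(d+\log(1/\delta))/T\le c_0$. For every estimator $\widehat p$, there is a distribution under which its excess logarithmic risk over the multinomial logit model is at least $c_0\,\eps\log(K/\eps)$ with probability at least $\delta$.
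\end{proposition}

\begin{proof}
Fix an integer $1\le k\le d/3$ and $\pi\in[1/T,1/(2k)]$, and let $Q=2T$. Choose distinct unit vectors $e_{a,y}\in\R^2$ for $a\in[Q]$ and $y\in[K-1]$. We form $k$ groups of design points, each using its own three coordinates. The point $x_{j,a}$ of group $j$ has $x^{(0)}=0$ and $x^{(y)}=(e_{a,y},-1)$ for $y\ge1$.

Draw $(a_j,y_j)$ uniformly from $[Q]\times[K-1]$, independently for each $j$. Put mass $\pi$ on the special observation $(x_{j,a_j},y_j)$. Spread mass $1/k-\pi$ uniformly over the observations $(x_{j,a},0)$ with $a\ne a_j$. A line separates $e_{a_j,y_j}$ from the other unit vectors, so the infimum of the risk over the model is zero.

With probability $(1-\pi)^T$, the special observation of group $j$ is not sampled. Given such a sample, $(a_j,y_j)$ is uniform on a set of at least $Q(K-1)/2$ pairs. Let $\beta=Q^{-1}\sum_a(1-\widehat p(0\mid x_{j,a}))$. By Markov's inequality, $\widehat p(y_j\mid x_{j,a_j})\le4\beta/(K-1)$ with conditional probability at least $1/2$. In that case, call the group \emph{bad}. A bad group contributes to the risk at least
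\[
\pi\log\frac{K-1}{4\beta}+\frac{Q\beta-1}{2kQ}\ge\pi\log\frac{K-1}{8k\pi}.
\]
Here we used $\log x\le x-1$ with $x=\beta/(2k\pi)$, and $1/(2kQ)\le\pi$.

If $d\ge\log(1/\delta)$, take $k=\lfloor d/3\rfloor$ and $\pi=1/T$. Each group is bad with probability at least $1/8$, so at least $k/16$ groups are bad with probability at least $1/16$. Otherwise, take $k=1$ and $\pi=\log(1/(2\delta))/(2T)$. The group is then bad with probability at least $e^{-2\pi T}/2=\delta$. In both cases $k\pi$ is of order $\eps$. Some fixed choice of the pairs $(a_j,y_j)$ therefore has the required property.
\end{proof}

\section{Computational Aspects}\label{sec:comp}

Algorithm~\ref{alg:main} solves $O(\delta^{-13}\log^{27}T)$ convex programs in $d$ variables. We have not tried to optimize these exponents or the constant $C$. For $\delta\ge T^{-O(1)}$, the number of programs is polynomial in $T$. The output is a fixed mixture of $O(\log T)$ models, so no optimization is needed at prediction time.

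The analysis assumes that the regularized programs are solved exactly. If $c_\theta(z)$ is $L$-Lipschitz in $\theta$, it suffices to approximate their solutions within distance $1/(LT)$, since this changes the left-hand side of \eqref{eq:step1} by $O(1/T)$. The scale of the data thus affects the required numerical precision, but not the risk bound.

The sequential results are information-theoretic. A draw from the prior of Section~\ref{sec:prior} costs one convex program with at most $d$ loss constraints, but we do not provide an efficient sampler for its posterior.

\section{Directions for Future Work}\label{sec:future}

\begin{itemize}
\item Proposition~\ref{prop:exact} gives the exact worst-case regret when offsets are allowed. Without offsets, our bounds differ by one in the dimension.
\item Theorem~\ref{thm:batch} depends on the ambient dimension. It would be useful to have a version for regularized problems in which $d$ is replaced by an effective dimension, still without Lipschitz assumptions.
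\item Corollary~\ref{cor:density} treats the comparator's density ratio through a single threshold $b$. For unbounded responses, one could look for estimators that adapt to its tail, together with matching lower bounds.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

We compare the weighted minimizer with its leave-one-out versions and iterate the comparison. The geometric input is the following fact, which is related to bounds on the cone volumes of a centered polytope \citep{hl}.

\begin{lemma}\label{lem:cone}
Let $l_1,\dots,l_R$ be nonzero linear forms on $\R^D$ such that the cone $\cK=\{l_1\ge0,\dots,l_R\ge0\}$ has nonempty interior. Let $U$ have density proportional to $e^{-L}$ on $\cK$, where $L$ is linear. Put
\[
q_j=\lim_{\tau\downarrow0}\frac{\bP(l_j(U)<\tau)}\tau,\qquad\sigma_j=q_j\,\E\,l_j(U).
\]
Then $\E L(U)=D$, each $\sigma_j$ lies in $[0,1]$, and $\sum_j(1-\sigma_j)\le R-D$.
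\end{lemma}

\begin{proof}
Differentiating $\int_\cK e^{-aL}=a^{-D}\int_\cK e^{-L}$ at $a=1$ gives the first claim. By Pr\'ekopa's theorem, the function $\tau\mapsto\bP(l_j(U)\ge\tau)$ is log-concave, and it equals one at zero. Hence $q_j$ exists and this function is at most $e^{-q_j\tau}$. Integration gives $\sigma_j\le1$.

Let $m=\E U\in\cK$. Since $\cK+\tau m\subseteq\cK$, we have $\bP(U\in\cK+\tau m)=e^{-\tau L(m)}=e^{-\tau D}$. By the union bound,
\[
1-e^{-\tau D}\le\sum_j\bP\big(l_j(U)<\tau\,l_j(m)\big).
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $D\le\sum_j\sigma_j$.
\end{proof}

Let $f_1,\dots,f_n:\R^d\to[0,\infty]$ be convex, lower semicontinuous and finite at a common point. For nonzero $w\in[0,\infty)^n$, define
\[
\theta(w)=\argmin_\theta\sum_{i=1}^nw_iF_i(\theta),\qquad F_i(\theta)=f_i(\theta)+\gamma\|\theta\|^2 .
\]
Let $w^{(i)}$ denote $w$ with its $i$-th coordinate set to zero.

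\begin{lemma}\label{lem:deletion}
Let $k=2d+1\le n$, and let $\varphi_1,\dots,\varphi_n$ be measurable functions on $\R^d$ with values in a compact subinterval of $(0,\infty)$. Put $\cE=\{w:\sum_iw_i(\varphi_i(\theta(w))-1)<0\}$. If $w$ has independent standard exponential coordinates, then
\begin{equation}\label{eq:deletion}
\sum_{i=1}^n\E\,\frac{\mathbf 1\{w^{(i)}\in\cE\}}{\varphi_i(\theta(w^{(i)}))}\ \ge\ \frac{(n-k)^2}{n+d}\,\bP(w\in\cE).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth perturbed problem.} Assume first that the $f_i$ are finite and smooth. Subtract $\epsilon\langle e,\theta\rangle$ from the objective, where $\epsilon>0$ and $e\in\R^d$ is an independent vector of standard exponentials. We prove \eqref{eq:deletion} for this problem, with a non-strict inequality in the definition of $\cE$.

We change variables as in the analysis of objective perturbation \citep{cms}. Let $A_\theta w=\epsilon^{-1}\sum_iw_i\nabla F_i(\theta)$. For fixed $w\ne0$, the optimality condition $e=A_\theta w$ defines a diffeomorphism $\theta\mapsto e$ of $\R^d$, by strong convexity. Its Jacobian is
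\[
H_\theta(w)=\epsilon^{-d}\det\Big(\sum_iw_i\nabla^2F_i(\theta)\Big).
\]
By the Cauchy--Binet formula, $H_\theta$ is a homogeneous polynomial of degree $d$ with nonnegative coefficients. Define
\[
\cK_\theta=\Big\{w\ge0:\ A_\theta w\ge0,\ \sum_iw_i(\varphi_i(\theta)-1)\le0\Big\},\qquad L_\theta(w)=\sum_{i=1}^nw_i+\sum_{j=1}^d(A_\theta w)_j .
\]
The probability on the right-hand side of \eqref{eq:deletion} and the $i$-th term on the left-hand side are, respectively,
\[
\int_{\R^d}\int_{\cK_\theta}H_\theta e^{-L_\theta}\,dw\,d\theta\qquad\text{and}\qquad\int_{\R^d}\frac1{\varphi_i(\theta)}\int_{\cK_\theta\cap\{w_i=0\}}H_\theta e^{-L_\theta}\,dw_{-i}\,d\theta .
\]
It therefore suffices to compare the inner integrals for a fixed $\theta$, with $H_\theta$ replaced by a monomial $w^\alpha$ of degree $d$.

\emph{Step 2: one monomial.} We may assume that $\cK_\theta$ has nonempty interior. Let $W$ have density proportional to $w^\alpha e^{-L_\theta(w)}$ on $\cK_\theta$, and let $m=\E W$. Let $h_i(\tau)$ be the integral of this density over the slice $w_i=\tau$. We have to show that $\sum_ih_i(0)/\varphi_i(\theta)\ge(n-k)^2/(n+d)$.

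Write each $w_i$ as a sum of $\alpha_i+1$ new nonnegative coordinates. This map sends Lebesgue measure on $[0,\infty)^{n+d}$ to a multiple of $w^\alpha dw$. So $W$ is the image of a vector $U$ as in Lemma~\ref{lem:cone}, with $D=n+d$ and $R\le D+d+1$.

The set $I=\{i:\alpha_i=0\}$ has at least $n-d$ elements, and for $i\in I$ the coordinate $w_i$ is one of the defining forms. The corresponding limit satisfies $q_i\le\limsup_{\tau\downarrow0}h_i(\tau)\le h_i(0)$. The last step is the reverse Fatou lemma: $\cK_\theta$ is closed, and $L_\theta(w)\ge\sum_iw_i$ on it. Lemma~\ref{lem:cone} now gives
\[
\sum_{i\in I}\sqrt{m_ih_i(0)}\ge\sum_{i\in I}\sqrt{\sigma_i}\ge\sum_{i\in I}\sigma_i\ge|I|-(d+1)\ge n-k .
\]
Since $m\in\cK_\theta$, we also have $\sum_im_i\varphi_i(\theta)\le\sum_im_i\le L_\theta(m)=n+d$. The Cauchy--Schwarz inequality gives the required bound.

\emph{Step 3: approximation.} For general $f_i$, the convex Lipschitz envelopes $\inf_{\theta'}\{f_i(\theta')+r\|\theta-\theta'\|\}$ increase to $f_i$ as $r\to\infty$. Mollify them with uniform error at most $1/r$, and take $\epsilon=1/r$. For all $w\ne0$ and $e$, the resulting objectives are uniformly coercive and epi-converge to the original one. Their minimizers therefore converge to $\theta(w)$.

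For continuous $\varphi_i$, Fatou's lemma and its reverse give \eqref{eq:deletion} with the strict event on the right and the non-strict events on the left. The same argument extends this to measurable $\varphi_i$. Indeed, these are limits of continuous functions with the same bounds, almost everywhere under the laws of $\theta(w),\theta(w^{(1)}),\dots,\theta(w^{(n)})$. Finally, apply the result to $(1+\tau)\varphi_i$ and let $\tau\downarrow0$. The non-strict events are contained in $\cE$, and the strict event increases to $\cE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Put $\kappa=(26d+2t)/n$ and $\bar u_\theta=u_\theta-Pu_\theta$, so that $|\lambda\bar u_\theta|\le1/2$. If $n<12d$, then $\kappa>1$ and the claim is trivial. Assume that $n\ge12d$, which implies $n\ge4k$. Define
\[
\varphi_\theta(z)=e^\kappa\big(1+2\lambda^2Pu_\theta^2\big)\big(1+\lambda\bar u_\theta(z)\big).
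\]
Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we have $P(1/\varphi_\theta)\le e^{-\kappa}$ for every $\theta$.

Keep this function fixed, and let $p_j$ be the probability that $P^w\varphi_{\widehat\theta}<1$ for a sample of size $j$. Apply Lemma~\ref{lem:deletion} conditionally on that sample, and take expectations. The $i$-th observation is independent of $\theta(w^{(i)})$ and of the event $w^{(i)}\in\cE$. So the left-hand side of \eqref{eq:deletion} has expectation at most $je^{-\kappa}p_{j-1}$. For $j>n/2\ge2k$, this gives
\[
p_j\le e^{-\kappa}\frac{j(j+d)}{(j-k)^2}\,p_{j-1}\le\exp\Big(-\kappa+\frac{d+4k}j\Big)p_{j-1}\le\exp\Big(-\kappa+\frac{13d}j\Big)p_{j-1}.
\]
Multiply these inequalities over $n/2<j\le n$. The sum of $1/j$ over this range is at most one, so $p_n\le\exp(13d-\kappa n/2)=e^{-t}$. On the complementary event,
\[
1+\lambda P^w\bar u_{\widehat\theta}\ge\frac{e^{-\kappa}}{1+2\lambda^2Pu_{\widehat\theta}^2}\ge1-\kappa-2\lambda^2Pu_{\widehat\theta}^2 .
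\]
Rearranging completes the proof.
\end{proof}

\end{document}
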